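# Robust Utility Maximization without Compactness and without Minimax Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust utility maximization in an incomplete semimartingale market. The subjective measures form an arbitrary convex dominated set, and the utility function satisfies the Inada conditions on a half-line or on the whole line. We assume that some pair of a martingale measure and a subjective measure, both equivalent to the reference measure, has finite divergence at every scale. The problem is posed over the measures that are bounded by a multiple of a member of such a pair. We prove duality and the existence of an optimal strategy, and we recover the optimal claim from the dual problem even if no robust $f$-projection exists. If the utility function is bounded above, all subjective measures are taken into account. For every other utility function, we construct a convex, weakly compact set of equivalent subjective measures for which the minimax identity over the whole set fails.

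**Keywords:** $f$-divergences, robust utility functionals, non-compact sets of priors, incomplete markets, duality theory

**JEL Classification:** D81, G11

**AMS (2020) Subject Classification:** 49N15, 62C15, 91B16, 91G10

## 1 Introduction

An investor who does not trust a single model may judge a payoff by its lowest expected utility over a set $\mathcal Q$ of subjective measures, as axiomatized by Gilboa and Schmeidler [7]. With initial endowment $x$ and a suitable set $\tilde{\mathcal P}$ of martingale measures, she faces the problem

$$\text{Maximize }\inf_{Q\in\mathcal Q}E_Qu(X)\text{ subject to }\sup_{P\in\tilde{\mathcal P}}E_PX\le x. \tag{1}$$

Duality theory solves (1) by finding a worst case model. But what if there is none?

In 2005, Gundel [8] treated (1) for a convex, weakly compact set of equivalent measures, under two integrability conditions imposed on every martingale measure. Her Theorem 2 expresses the value through the divergence $v_\lambda(P|Q)=E_Qv(\lambda\,dP/dQ)$, where $v$ is the conjugate of $u$. If a minimizing pair $(P^*,Q^*)$ exists, it identifies the optimal claim as

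$$X^*=I\left(\lambda\frac{dP^*}{dQ^*}\right),\qquad I=(u')^{-1}, \tag{2}$$

for a version of (1) in which both sets of measures depend on $(P^*,Q^*)$.

Schied and Wu [17] and Föllmer and Gundel [6] obtained existence results when the densities of $\mathcal Q$ are weakly compact in $L^1$. In 2012, Owari [13] asked, for utility functions on the whole line, whether there is an optimal strategy whose wealth is a supermartingale under all martingale measures of finite divergence. He proved this when $\mathcal Q$ is weakly compact in $L^1$ and time-consistent and the dual optimizer is an equivalent measure. In 2016, Backhoff Veraguas and Fontbona [2] removed compactness for utility functions on a half-line that are bounded below, and described the worst case measure in complete markets. In 2026, Ram, Larsson, Ruf, and Ramdas [14] proved a general duality for logarithmic utility and bounded claims, using finitely additive measures. For unbounded claims they use further hypotheses, such as a single pricing measure, a joint projection, or compactness.

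In this article $\mathcal Q$ is any convex dominated set, and $u$ is any utility function in the sense of [8]. We only assume that one pair of equivalent measures has finite divergence for all $\lambda$. Such *regular pairs* determine sets $\mathcal P_v$ and $\mathcal Q_v$ that depend neither on $x$ nor on the solution. For problem (1) with these sets we prove the following.

* Duality holds and a solution exists (Theorem 1).
* Formula (2) remains true as a limit along approximate solutions of a perturbed dual problem. A related condition characterizes all undominated solutions (Theorem 2).
* These solutions are attained by trading (Theorem 3). This answers Owari's question without compactness, time consistency, or an equivalent dual optimizer.
* If $u$ is bounded above, then $\mathcal Q_v=\mathcal Q$. For every other $u$, the minimax identity over $\mathcal Q$ can fail, even if $\mathcal Q$ satisfies the standing assumptions of Section 2 of [8] and $(P^*,Q^*)$ exists (Theorem 5).

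On a half-line, Theorem 1 overlaps with [2] and [17]. Its main new case is the whole line. There the usual approximation by wealth processes that are bounded below can give a strictly smaller value (Proposition 2).

The main idea is to read (1) as an infinite system of inequalities, two for each regular pair. We show that this system is solvable unless a finite combination of the inequalities contradicts Fenchel's inequality. No limit of measures is ever taken.

Section 2 fixes the setting, and Section 3 contains the solvability criterion. The duality results follow in Section 4 and the optimal strategies in Section 5. Section 6 gives the counterexamples. In Section 7 we apply the criterion to expenditure minimization, random endowments, and penalties.

## 2 Preliminaries

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},Q_0)$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Let $S$ be an $\mathbb R^d$-valued semimartingale and $\mathcal P$ the convex set of its equivalent local martingale measures. Let $\mathcal Q$ be a convex set of probability measures $Q\ll Q_0$. We write $E$ for $E_{Q_0}$, and $p,q$ for the densities of $P,Q$.

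A *utility function* $u$ is finite, strictly increasing, strictly concave, and continuously differentiable on $(\bar x,\infty)$, where $\bar x\in[-\infty,\infty)$, with $u'(\bar x+)=\infty$ and $u'(\infty)=0$. If $\bar x$ is finite, we set $u(\bar x):=u(\bar x+)$ and $u:=-\infty$ below $\bar x$. We put $E_Qu(X):=-\infty$ whenever $E_Qu(X)^-=\infty$.

The conjugate $v(y):=\sup_z(u(z)-yz)$ satisfies $v'=-I$. The function

$$\varphi(a,b):=\sup_{z>\bar x}\,(bu(z)-az),\qquad a,b\ge0,$$

is subadditive and positively homogeneous, and it equals $bv(a/b)$ for $a,b>0$. For $\lambda>0$ we define

$$v_\lambda(P|Q):=E\varphi(\lambda p,q)\in[v(\lambda),\infty].$$

For equivalent measures this is the divergence used in [8]. Fenchel's inequality reads

$$q\,u(X)\le\varphi(\lambda p,q)+\lambda pX. \tag{3}$$

**Definition 1** *A pair $(P,Q)\in\mathcal P\times\mathcal Q$ is called* regular *if $Q\sim Q_0$ and $v_\lambda(P|Q)<\infty$ for all $\lambda>0$. With $\mathcal R$ the set of regular pairs, we define*

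$$\mathcal P_v:=\{P\in\mathcal P:P\le cP'\text{ for some }c>0\text{ and }(P',Q')\in\mathcal R\},$$

$$\mathcal Q_v:=\{Q\in\mathcal Q:Q\le cQ'\text{ for some }c>0\text{ and }(P',Q')\in\mathcal R\}.$$

Our standing assumption is

$$\mathcal R\ne\emptyset. \tag{R}$$

We fix an arbitrary pair $(P^\circ,Q^\circ)\in\mathcal R$ and set $H(\lambda):=\inf_{(P,Q)\in\mathcal R}v_\lambda(P|Q)$. For $x>\bar x$ let

$$\mathcal X(x):=\{X:X\in L^1(P)\text{ and }E_PX\le x\text{ for all }P\in\mathcal P_v\}.$$

By (3), $u(X)^+\in L^1(Q)$ for all $X\in\mathcal X(x)$ and $Q\in\mathcal Q_v$. Our problem is

$$\text{Maximize }\inf_{Q\in\mathcal Q_v}E_Qu(X)\text{ over }X\in\mathcal X(x). \tag{4}$$

**Remark 1** (i) Suppose that for each $\lambda>0$ there is a constant $c$ with $v(\lambda y)\le c(v(y)^++y+1)$ for all $y>0$. This covers logarithmic, power, and exponential utility and, more generally, reasonable asymptotic elasticity ([12], Lemma 6.3; [15], Corollary 4.2). Then (R) only says that one divergence between equivalent measures is finite. Moreover, if $v_\lambda(P|Q)<\infty$ for some $\lambda$, then every proper mixture of $(P,Q)$ with $(P^\circ,Q^\circ)$ is regular. Hence $P\in\mathcal P_v$ and $Q\in\mathcal Q_v$, and by convexity

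$$H(\lambda)=v_\lambda(\mathcal P|\mathcal Q):=\inf_{P\in\mathcal P}\inf_{Q\in\mathcal Q}v_\lambda(P|Q).$$

(ii) Theorem 2 of [8] assumes Condition (A1) of that paper for every $P\in\mathcal P$. This means that, for every $P$ and $\lambda$, the measure $P$ and the minimizer of $v_\lambda(P|\cdot)$ form a regular pair. It implies (R), $\mathcal P_v=\mathcal P$, and $H(\lambda)=v_\lambda(\mathcal P|\mathcal Q)$.

## 3 Regular Pairs

We begin with three stability properties.

**Lemma 1** *(i) Let $(P_i,Q_i)$, $i\le n$, be regular, and let $\alpha,\beta$ be strictly positive probability vectors. Then $(\sum\alpha_iP_i,\sum\beta_iQ_i)$ is regular. In particular, $\mathcal P_v$ and $\mathcal Q_v$ are convex.*

*(ii) Let $(P',Q')$ be regular, and let $(P,Q)\in\mathcal P\times\mathcal Q$ satisfy $P\le cP'$ and $Q\le cQ'$. Then $(1-\epsilon)(P,Q)+\epsilon(P',Q')$ is regular for $0<\epsilon\le1$.*

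*(iii) If $u(\infty)<\infty$, then $\mathcal Q_v=\mathcal Q$. If $\bar x>-\infty$, then $\mathcal P_v=\mathcal P$.*

*Proof* (i) By subadditivity, the $v_\lambda$-divergence of the pair is at most $\sum\beta_iv_{\lambda\alpha_i/\beta_i}(P_i|Q_i)$.

(ii) Call the mixture $(P_\epsilon,Q_\epsilon)$ and let $z=dP'/dQ'$. Then $\epsilon Q'\le Q_\epsilon\le cQ'$ and $\epsilon z/c\le dP_\epsilon/dQ_\epsilon\le cz/\epsilon$. By convexity of $v$,

$$v_\lambda(P_\epsilon|Q_\epsilon)\le cE_{Q'}\left[v(\lambda\epsilon z/c)^++v(\lambda cz/\epsilon)^+\right]<\infty.$$

(iii) We have $\varphi(0,1)=u(\infty)$ and $\varphi(1,0)=-\bar x$. The two claims therefore follow from

$$v_\lambda\big(P^\circ\big|\tfrac12(Q+Q^\circ)\big)\le\tfrac12v_{2\lambda}(P^\circ|Q^\circ)+\tfrac12u(\infty),\qquad v_\lambda\big(\tfrac12(P+P^\circ)\big|Q^\circ\big)\le v_{\lambda/2}(P^\circ|Q^\circ)-\tfrac12\lambda\bar x.\quad\square$$

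Letting $\epsilon\to0$ in (ii) gives an extension principle that we use without further mention. If $Z\in L^1(P)$ and $E_PZ\le0$ for all $(P,Q)\in\mathcal R$, then the same holds for all $P\in\mathcal P_v$. The corresponding statement holds for $\mathcal Q_v$.

For $(P,Q)\in\mathcal R$ and $x,w\in\mathbb R$ we define the convex set

$$K(P,Q,x,w):=\{X\in L^1(P):u(X)\in L^1(Q),\ E_PX\le x,\ E_Qu(X)\ge w\}.$$

The next two lemmas adapt known arguments. See [13], Lemma 4.1, for the first, and the notion of convex compactness in [19] for the second.

**Lemma 2** *The set $K(P,Q,x,w)$ is bounded in $L^1(P)$ and closed under almost sure convergence.*

*Proof* Let $g_\lambda:=\varphi(\lambda p,q)\in L^1(Q_0)$. For $X$ in the set, $G_\lambda:=g_\lambda+\lambda pX-qu(X)$ is nonnegative, and $EG_\lambda\le v_\lambda(P|Q)+\lambda x-w$. Since

$$pX=G_2-G_1-g_2+g_1,\qquad qu(X)=g_1+pX-G_1,$$

both $E_P|X|$ and $E_Q|u(X)|$ are bounded by a constant $C$. By (3), for all $A\in\mathcal F$ and $\lambda>0$,

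$$E_Q[u(X)^+;A]\le E[|g_\lambda|;A]+\lambda C,\qquad E_P[X^-;A]\le\lambda^{-1}\big(E[|g_\lambda|;A]+C\big).$$

Small values of $\lambda$ show that the variables $u(X)^+$ are uniformly $Q$-integrable. Large values show that the variables $X^-$ are uniformly $P$-integrable. Fatou's lemma now gives closedness. $\square$

**Lemma 3** *Suppose that a nonempty family of sets $K(P_i,Q_i,x_i,w_i)$ has the finite intersection property. Then its intersection is nonempty, and each functional $X\mapsto E_{Q_i}u(X)$ has exactly one maximizer on it.*

*Proof* Fix $i$ and put $G(X):=E_{Q_i}u(X)$. Let $\mathcal C$ consist of the finite intersections that involve the $i$-th set. Then $m:=\inf_{C\in\mathcal C}\sup_CG$ is finite. Choose a decreasing sequence $C_n\in\mathcal C$ with $\sup_{C_n}G\to m$.

Given $C\in\mathcal C$, pick $X_n\in C\cap C_n$ with $G(X_n)\ge m-1/n$. By Komlós' theorem [11], this $L^1(P_i)$-bounded sequence has a subsequence whose Cesàro means converge almost surely, say to $X_C$. Omitting finitely many terms does not change the limit. By Lemma 2, $X_C$ therefore lies in $C$, in every $C_n$, and in every $K(P_i,Q_i,x_i,m-1/n)$.

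So $X_C$ maximizes the strictly concave functional $G$ on the convex set $\bigcap_nC_n$. Hence it does not depend on $C$. It thus belongs to the whole intersection and is the unique maximizer there. $\square$

We can now prove the solvability criterion.

**Proposition 1** *Let $(P_i,Q_i)$ be any nonempty family of regular pairs, and let $x_i,w_i\in\mathbb R$. Exactly one of the following holds.*

*(a) Some claim belongs to all the sets $K(P_i,Q_i,x_i,w_i)$.*

*(b) There are a finite set of indices, strictly positive probability vectors $\alpha,\beta$ on it, and $\lambda>0$ such that*

$$v_\lambda\Big(\sum\alpha_iP_i\,\Big|\sum\beta_iQ_i\Big)+\lambda\sum\alpha_ix_i<\sum\beta_iw_i.$$

*Proof* By (3) the two statements exclude each other. Assume that (b) fails, and fix $n$ indices. Let $\mathcal B$ be the set of claims with values in a compact subset of $(\bar x,\infty)$. Consider the convex set

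$$C:=\{(\xi,\eta)\in\mathbb R^{2n}:\text{some }X\in\mathcal B\text{ satisfies }E_{P_i}X\le\xi_i\text{ and }E_{Q_i}u(X)\ge\eta_i\text{ for these }i\}.$$

Suppose that the point $((x_i),(w_i))$ is not in its closure. Strict separation gives $a_i,b_i\ge0$ with

$$\sup_{X\in\mathcal B}\sum\big(b_iE_{Q_i}u(X)-a_iE_{P_i}X\big)<\sum(b_iw_i-a_ix_i). \tag{5}$$

Adding $\delta>0$ to all coefficients increases the left side by at most $\delta\sum v_1(P_i|Q_i)$. So we may assume that they are strictly positive.

Put $\bar p:=\sum a_ip_i$ and $\bar q:=\sum b_iq_i$. Truncate $I(\bar p/\bar q)$ to compact intervals that increase to $(\bar x,\infty)$. The resulting claims $X_k\in\mathcal B$ satisfy $\bar qu(X_k)-\bar pX_k\uparrow\varphi(\bar p,\bar q)$, so the left side of (5) equals $E\varphi(\bar p,\bar q)$. Dividing by $\sum b_i$ yields (b) with $\lambda=\sum a_i/\sum b_i$, a contradiction.

Hence the sets $K(P_i,Q_i,x_i+\epsilon,w_i-\epsilon)$, over all $i$ and $\epsilon>0$, have the finite intersection property. Lemma 3 gives (a). $\square$

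## 4 Duality Results

Fix $x>\bar x$. We call $d=(\lambda P,Q)$ a *dual point* if $\lambda>0$ and $(P,Q)\in\mathcal R$, and we define

$$J(d):=v_\lambda(P|Q)+\lambda x,\qquad U(x):=\inf_dJ(d)\in[u(x),\infty).$$

By Lemma 1(i) the dual points form a convex set of pairs of measures, and $J$ is convex on it. In particular, $H$ is convex and finite, hence continuous.

Let $b(z,y):=v(y)+yz-u(z)\ge0$, which vanishes only for $z=I(y)$. For $X\in\mathcal X(x)$ with $u(X)\in L^1(Q)$ we have

$$J(d)-E_Qu(X)=E_Q\,b\left(X,\lambda\frac{dP}{dQ}\right)+\lambda(x-E_PX), \tag{6}$$

and both terms on the right are nonnegative.

**Theorem 1** *Assume (R) and let $x>\bar x$.*

*(i) Problem (4) has a solution, and*

$$\max_{X\in\mathcal X(x)}\inf_{Q\in\mathcal Q_v}E_Qu(X)=\inf_{Q\in\mathcal Q_v}\sup_{X\in\mathcal X(x)}E_Qu(X)=\min_{\lambda>0}\{H(\lambda)+\lambda x\}=U(x).$$

*(ii) If a dual point $(\lambda P^*,Q^*)$ minimizes $J$, then the solution is unique and given by (2). It satisfies $E_{P^*}X^*=x$ and $E_{Q^*}u(X^*)=U(x)$.*

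**Remark 2** (i) By Remark 1(ii), we recover the value and the optimal claim of Theorem 2 in [8]. Compactness and Condition (A2) of that paper are not needed, and (A1) is reduced to a condition on a single pair.

(ii) In Sections 3 and 4, $\mathcal P$ may be any convex set of probability measures equivalent to $Q_0$. Take $u=\log$ and $x=1$, assume (R), and suppose that each $Q\in\mathcal Q$ has finite relative entropy with respect to some $P\in\mathcal P$. By Remark 1(i) and Lemma 1(iii), the worst case growth rate studied in [14] is then attained and equals the infimum of these entropies. No joint projection is required.

*Proof* (i) By (6) we have $\sup\inf\le\inf\sup\le U(x)$. Apply Proposition 1 to all regular pairs, with $x_i=x$ and $w_i=U(x)$. Alternative (b) would give a dual point with $J(d)<U(x)$. So there is $X^*\in\mathcal X(x)$ with $E_Qu(X^*)\ge U(x)$ for all $Q\in\mathcal Q_v$.

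It remains to show that the infimum over $\lambda$ is attained. For $\bar x<z<x$ we have $H(\lambda)+\lambda x\ge u(z)+\lambda(x-z)$, which tends to infinity with $\lambda$. At the other end,

$$\liminf_{\lambda\to0}H(\lambda)\ge v(0+)=u(\infty)>E_{Q^\circ}u(X^*)\ge U(x).$$

Since $H$ is continuous, the minimum exists.

(ii) For any solution, the left side of (6) is at most $0$. So it vanishes, and so do both terms on the right. $\square$

In general $J$ has no minimizer, and the claims $I(\lambda_n\,dP_n/dQ_n)$ need not converge along a minimizing sequence (Example 1). Convergence is restored if the subjective measures give a small weight to $Q^\circ$. For $0<\epsilon<1$, let $\mathcal D_\epsilon$ be the set of dual points $(\lambda P,Q)$ with $Q\in(1-\epsilon)\mathcal Q+\epsilon Q^\circ$, and let $U_\epsilon(x):=\inf_{\mathcal D_\epsilon}J$.

We say that $X'$ *dominates* $X$ if $E_Qu(X')\ge E_Qu(X)$ for all $Q\in\mathcal Q_v$. A solution is *undominated* if no other claim in $\mathcal X(x)$ dominates it.

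**Theorem 2** *Assume (R) and let $x>\bar x$.*

*(i) Among the solutions of (4), exactly one, $X^\circ$, maximizes $E_{Q^\circ}u(X)$. It is undominated, and as $\epsilon\to0$,*

$$U_\epsilon(x)=(1-\epsilon)U(x)+\epsilon E_{Q^\circ}u(X^\circ)+o(\epsilon). \tag{7}$$

*Let $\epsilon_n\to0$, and let $d_n=(\lambda_nP_n,Q_n)\in\mathcal D_{\epsilon_n}$ be any sequence with $J(d_n)=U_{\epsilon_n}(x)+o(\epsilon_n)$. Then*

$$I\left(\lambda_n\frac{dP_n}{dQ_n}\right)\longrightarrow X^\circ\quad\text{in probability}.$$

*(ii) Every solution is dominated by an undominated solution. A solution $X$ is undominated if and only if there are dual points $d_n=(\lambda_nP_n,Q_n)$ with $J(d_n)\to U(x)$ and numbers $\epsilon_n>0$ such that*

$$Q_n\ge\epsilon_nQ^\circ\quad\text{and}\quad\frac{J(d_n)-E_{Q_n}u(X)}{\epsilon_n}\to0. \tag{8}$$

*In this case $I(\lambda_n\,dP_n/dQ_n)\to X$ in probability.*

**Remark 3** Part (i) constructs an optimal claim from the dual problem alone. It may be seen as a two-sided counterpart of Csiszár's generalized projection [4]. Condition (8) is modelled on Stein's criterion for the admissibility of a statistical procedure [18].

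*Proof First step.* We show that (8) implies the stated convergence for any $X\in\mathcal X(x)$. Put $y_n:=\lambda_n\,dP_n/dQ_n$. By (6) and (8), $E_{Q^\circ}b(X,y_n)\to0$. So every subsequence has a further subsequence along which $b(X,y_n)\to0$ almost surely.

Fix $z$ with $u(z)>-\infty$. Since $\partial_yb(z,y)=z-I(y)$, the nonnegative function $r\mapsto b(z,u'(r))$ is strictly decreasing on $(\bar x,z)$ and strictly increasing on $(z,\infty)$. Hence $b(z,y_n)\to0$ forces $I(y_n)\to z$, which proves the claim.

*Second step.* The solutions form the set $\bigcap_{\mathcal R}K(P,Q,x,U(x))$. The claims in $\mathcal X(x)$ that dominate a given solution $X_0$ form the set $\bigcap_{\mathcal R}K(P,Q,x,E_Qu(X_0))$. By Lemma 3, $E_{Q^\circ}u(\cdot)$ has a unique maximizer on each of these sets. A claim in $\mathcal X(x)$ that dominates this maximizer is itself a maximizer on the same set, so the two coincide. This proves the first assertions of (i) and (ii).

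*Third step.* We prove (7). Put $m:=E_{Q^\circ}u(X^\circ)$. Let $d=(\lambda P,Q)\in\mathcal D_\epsilon$ with $Q=(1-\epsilon)Q'+\epsilon Q^\circ$. Then $Q'\in\mathcal Q_v$, and therefore

$$J(d)\ge E_Qu(X^\circ)\ge(1-\epsilon)U(x)+\epsilon m. \tag{9}$$

For the upper bound let $\eta>0$. Apply Proposition 1 to all regular pairs with $(x_i,w_i)=(x,U(x))$, and to one additional index that carries $(P^\circ,Q^\circ)$ and $(x,m+\eta)$. Alternative (a) fails by the definition of $m$. So (b) gives a dual point $d'$ with

$$J(d')<(1-\beta)U(x)+\beta(m+\eta),$$

where $\beta$ is the weight of the additional index in the subjective measure of $d'$. This index does occur, because $J(d')\ge U(x)$.

For $\epsilon<\beta$ and any dual point $d''$, the mixture $\frac\epsilon\beta d'+(1-\frac\epsilon\beta)d''$ lies in $\mathcal D_\epsilon$. Taking the infimum over $d''$ gives

$$U_\epsilon(x)\le(1-\epsilon)U(x)+\epsilon(m+\eta).$$

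This proves (7). By (7) and (9), every sequence as in (i) satisfies (8) with $X=X^\circ$. The first step completes the proof of (i).

*Fourth step.* Suppose that (8) holds and that $X'\in\mathcal X(x)$ dominates $X$. Then (8) also holds for $X'$. By the first step, $X$ and $X'$ are limits of the same sequence. So $X$ is undominated.

Conversely, let $X$ be an undominated solution and $\eta>0$. Apply Proposition 1 to all regular pairs with $(x_i,w_i)=(x,E_{Q_i}u(X))$, and to one additional index that carries $(P^\circ,Q^\circ)$ and $(x,E_{Q^\circ}u(X)+\eta)$. Again (a) fails. We obtain $d'=(\lambda'P',Q')$ and $\beta\in[0,1]$ with

$$Q'\ge\beta Q^\circ,\qquad 0\le J(d')-E_{Q'}u(X)<\beta\eta.$$

In particular $\beta>0$. Choose $t\in(0,1)$ with $t(J(d')-U(x))\le\eta$, and put $\epsilon:=t\beta$. Then choose $d''=(\lambda''P'',Q'')$ with

$$J(d'')\le U(x)+\epsilon\eta\le E_{Q''}u(X)+\epsilon\eta.$$

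The dual point $d=(\lambda P,Q):=td'+(1-t)d''$ satisfies

$$Q\ge\epsilon Q^\circ,\qquad J(d)\le U(x)+2\eta,\qquad J(d)-E_Qu(X)\le2\epsilon\eta.$$

Taking $\eta=1/n$ yields the required sequence. $\square$

## 5 Existence of Optimal Strategies

Let $\Theta$ be the set of predictable $S$-integrable processes $\vartheta$ such that $\vartheta\cdot S$ is a supermartingale under every $P\in\mathcal P_v$. For a single subjective measure, this type of admissibility goes back to Schachermayer; see the discussion in [13].

**Theorem 3** *Assume (R) and let $x>\bar x$. Every undominated solution of (4) equals $x+(\vartheta\cdot S)_T$ for some $\vartheta\in\Theta$. In particular,*

$$\max_{\vartheta\in\Theta}\inf_{Q\in\mathcal Q_v}E_Qu\big(x+(\vartheta\cdot S)_T\big)=U(x).$$

**Remark 4** In [13], $S$ is locally bounded, $u$ is finite on $\mathbb R$ with reasonable asymptotic elasticity, and (R) holds. Moreover, every equivalent $Q\in\mathcal Q$ has finite divergence from some absolutely continuous local martingale measure ((2.12) in that paper).

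Mixing with $(P^\circ,Q^\circ)$ as in Remark 1 then shows that $\mathcal Q_v=\mathcal Q$. It also shows that $(1-\epsilon)P+\epsilon P^\circ\in\mathcal P_v$ for every absolutely continuous local martingale measure $P$ of finite divergence. The supermartingale inequalities survive the limit $\epsilon\to0$, here and in Lemma 1(ii). Hence $\Theta$ is the class used in [13].

So Question 1 of [13] has a positive answer without the compactness, time consistency, and equivalence assumptions of Theorem 3.2 there. The case of a non-equivalent dual optimizer was left open in Remark 3.3 of that paper.

The proof needs two results from stochastic analysis. We extend all processes constantly beyond $T$.

**Theorem 4 ([5], Theorem D; [1], Proposition 3.3)** *Let $M$ be an $\mathbb R^d$-valued local martingale.*

*(i) Let $w\ge1$ be integrable, and let $\vartheta^n$ be $M$-integrable with $(\vartheta^n\cdot M)_t\ge-w$ for all $n,t$. Then there are $\psi^n\in\operatorname{conv}(\vartheta^n,\vartheta^{n+1},\dots)$, a supermartingale $V$ with $V_0\le0$, and an $M$-integrable $\eta$ such that $\eta\cdot M-V$ is increasing and, almost surely,*

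$$V_t=\lim_{s\downarrow t,\,s\in\mathbb Q}\ \lim_n\,(\psi^n\cdot M)_s\quad\text{for all }t.$$

*(ii) A stochastic integral $\vartheta\cdot M$ is a local martingale if its jumps are locally bounded below by an integrable random variable.*

From these we derive an auxiliary hedging lemma. Its first step is the usual separation argument with bounded densities, as in [9]. For the related duality in terms of closures of attainable claims, see [3].

**Lemma 4** *Let $x\in\mathbb R$, and suppose that $X\in L^1(P)$ and $E_PX\le x$ for all $P\in\mathcal P_v$. Then $X\le x+(\vartheta\cdot S)_T$ for some $\vartheta\in\Theta$.*

*Proof First step.* Fix $P\in\mathcal P_v$. Let $\mathcal G$ be the linear space of all $(\vartheta\cdot S)_T$ with $\vartheta$ bounded and predictable and $\sup_t|(\vartheta\cdot S)_t|\in L^1(P)$. We claim that

$$\inf_{g\in\mathcal G}E_P(X-x-g)^+=0.$$

Otherwise $X-x$ is not in the $L^1(P)$-closure of the cone $\mathcal G-L^1_+(P)$. Separation gives a probability measure $P'$ with bounded density $dP'/dP$ that annihilates $\mathcal G$ and satisfies $E_{P'}X>x$.

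Choose stopping times $\rho_m\uparrow\infty$ with $\sup_t|S^{\rho_m}_t|\in L^1(P)$. For $s<t$ and $A\in\mathcal F_s$, the components of $1_A(S^{\rho_m}_t-S^{\rho_m}_s)$ lie in $\mathcal G$. Hence $(1-\epsilon)P'+\epsilon P$ belongs to $\mathcal P$. It is bounded by a multiple of $P$, so it belongs to $\mathcal P_v$. For small $\epsilon$ this contradicts the hypothesis.

*Second step.* Let $M^P$ be the càdlàg martingale $E_P[X|\mathcal F_t]$. Choose $P_1,P_2,\ldots\in\mathcal P_v$ such that

$$\sup_jM^{P_j}_t=\operatorname*{ess\,sup}_{P\in\mathcal P_v}M^P_t\quad\text{for all rational }t\ge0.$$

The first step, applied to $(P_1+\dots+P_n)/n$, gives $\vartheta^n$ with the following properties for $j\le n$: the process $\vartheta^n\cdot S$ is a $P_j$-martingale, and $\xi_n:=(X-x-(\vartheta^n\cdot S)_T)^+$ satisfies $E_{P_j}\xi_n\le4^{-n}$. Thus

$$x+(\vartheta^n\cdot S)_t\ge M_t^{P_j}-E_{P_j}[\xi_n|\mathcal F_t].$$

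Doob's inequality and the Borel–Cantelli lemma yield

$$\liminf_n\,\inf_t\big(x+(\vartheta^n\cdot S)_t-M^{P_j}_t\big)\ge0\quad\text{a.s., for every }j. \tag{10}$$

Moreover $\vartheta^n\cdot S\ge-N$, where $N_t:=E_{P_1}[|x|+X^-+\sum_n\xi_n|\mathcal F_t]$. Both properties are inherited by forward convex combinations.

*Third step.* We work under $P_1$. Let $\tau_0:=0$ and $\tau_k:=\inf\{t:N_t\ge k\}\wedge T$. Almost surely $\tau_k=T$ for large $k$, and $(\vartheta^n\cdot S)^{\tau_k}\ge-k-N_{\tau_k}$.

Apply Theorem 4(i) successively to $S^{\tau_1},S^{\tau_2},\dots$ and take the diagonal sequence $\psi^n$. For every $k$ we obtain $\eta^k$ and

$$V^k_t=\lim_{s\downarrow t,\,s\in\mathbb Q}\lim_n(\psi^n\cdot S)_{s\wedge\tau_k}$$

such that $V_0^k\le0$ and $\eta^k\cdot S^{\tau_k}-V^k$ is increasing. By (10), $x+V^k\ge M^{P_j}$ on $[0,\tau_k]$ for all $j$.

Note that $V^k_{\tau_k}=\lim_n(\psi^n\cdot S)_{\tau_k}$. The dyadic stopping times $\sigma_m:=2^{-m}(\lfloor2^m\tau_k\rfloor+1)$ decrease to $\tau_k$, and

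$$E_{P_1}\big[(\psi^n\cdot S)_{\sigma_m\wedge\tau_{k+1}}\big|\mathcal F_{\tau_k}\big]=(\psi^n\cdot S)_{\tau_k}.$$

The conditional Fatou lemma, first in $n$ and then in $m$, gives $V^{k+1}_{\tau_k}\le V^k_{\tau_k}$.

The process $\vartheta:=\sum_k\eta^k1_{(\tau_{k-1},\tau_k]}$ is $S$-integrable. If $(\vartheta\cdot S)_{\tau_{k-1}}\ge V^k_{\tau_{k-1}}$, which is true for $k=1$, then $\vartheta\cdot S\ge V^k$ on $[\tau_{k-1},\tau_k]$, and so $(\vartheta\cdot S)_{\tau_k}\ge V^{k+1}_{\tau_k}$. By induction $x+\vartheta\cdot S\ge M^{P_j}$ for all $j$. The choice of the $P_j$ and right continuity give

$$x+\vartheta\cdot S\ge M^P\quad\text{for all }P\in\mathcal P_v.$$

In particular $x+(\vartheta\cdot S)_T\ge X$.

Finally, fix $P\in\mathcal P_v$. Up to the first time $\rho$ at which $\vartheta\cdot S$ or $|M^P|$ reaches $n$, the jumps of $\vartheta\cdot S$ are at least $-2n-|x|-|M^P_{\rho\wedge T}|$. By Theorem 4(ii), $x+\vartheta\cdot S-M^P$ is a nonnegative local $P$-martingale. Hence $\vartheta\cdot S$ is a $P$-supermartingale. $\square$

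*Proof of Theorem 3* For every $\vartheta\in\Theta$ we have $x+(\vartheta\cdot S)_T\in\mathcal X(x)$. If $X$ is an undominated solution, Lemma 4 provides such a claim that is at least $X$. It dominates $X$, so it equals $X$. $\square$

## 6 Counterexamples

All examples use the following market. Let $L$ be a countably infinite set of labels and $\Omega=L\times C[0,1]$, with coordinates $\kappa$ and $B$. Let $W_k$ be the product of $\delta_k$ and Wiener measure, and let $Q_0$ be a mixture of the $W_k$ with strictly positive weights. We take $T=2$ and $S_t:=B_{(t-1)^+}$. The filtration is trivial before time $1$. From then on it is generated by $\kappa$ and $S$, with the usual augmentation.

By Lévy's characterization of Brownian motion, $\mathcal P$ consists of all mixtures of the $W_k$ with strictly positive weights. If $P\in\mathcal P_v$, then $(1-\epsilon)W_k+\epsilon P\in\mathcal P_v$. Therefore

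$$E_{W_k}X\le x\quad\text{for all }k\in L\text{ and }X\in\mathcal X(x). \tag{11}$$

Subjective measures of infinite divergence are discarded both here and in [8]. One might expect that a measure which offers infinite expected utility cannot affect a worst case value. For logarithmic utility, Example 5.2 of [14] shows that duality can fail in the presence of such measures. We show that it can fail for every $u$ that is unbounded above, and that the compactness assumed in [8] does not prevent this.

**Theorem 5** *Let $u(\infty)=\infty$ and $x>\bar x$. In the above market there is a convex set $\mathcal Q$ of measures equivalent to $Q_0$ with the following properties.*

*(i) $\mathcal Q$ is weakly compact for some Polish topology that generates the Borel sets of $\Omega$. In particular, it is closed in variation.*

*(ii) Condition (R) holds, and one regular pair attains $v_\lambda(\mathcal P|\mathcal Q)$ for all $\lambda>0$.*

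*(iii) We have*

$$\max_{X\in\mathcal X(x)}\inf_{Q\in\mathcal Q}E_Qu(X)=u(x)<U(x)=\inf_{Q\in\mathcal Q}\sup_{X\in\mathcal X(x)}E_Qu(X).$$

**Remark 5** Together with Lemma 1(iii), this shows that $\mathcal Q_v$ may be replaced by $\mathcal Q$ in Theorem 1, for all models, if and only if $u$ is bounded above. The topology in (i) is not the product topology. The densities of $\mathcal Q$ are not weakly compact in $L^1$, so there is no conflict with [6] or [17].

*Proof First step: construction.* Fix $\delta>0$ with $x-\delta>\bar x$, and put $g(y):=u(x-\delta+\delta y)-u(x-\delta)$ for $y\ge0$. Choose integers $m_j$ with $g(m_j)\ge j2^j$.

Let $L$ consist of $0$ and all pairs $(j,F)$, where $j\ge1$ and $F\subset\{j,j+1,\dots\}$ has $m_j+1$ elements. A *cell of level $j$* is a tuple $s=(j,F,a,b)$, where $a<b$ are consecutive elements of $F$. Divide $\{\kappa=(j,F)\}$ into $m_j$ Borel sets $A_s$ of equal $W_{(j,F)}$-probability, one for each of its cells. Put $R_s:=W_{(j,F)}(\cdot|A_s)$. Further, choose $C_j\subset\{\kappa=0\}$ with $W_0(C_j)=1/m_j$, and put $R_\infty:=\sum_j2^{-j}W_0(\cdot|C_j)$.

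Let $\Gamma$ be the convex set of all sequences $\theta=(\theta_j)$, where $\theta_j$ is a probability on the cells of level $j$ and

$$\theta_j(b=n)=\theta_{j+1}(a=n)\quad\text{for all }j,n. \tag{12}$$

Its closure $\bar\Gamma$ under pointwise convergence is convex and compact. For $\theta\in\bar\Gamma$ and a cell $s$ of level $j$, write $\theta_s:=2^{-j}\theta_j(\{s\})$, and define

$$R^\theta:=\sum_s\theta_sR_s+\Big(1-\sum_s\theta_s\Big)R_\infty.$$

Let $\tilde Q$ have $Q_0$-density $3/2$ on $\{S_T>0\}$ and $1/2$ elsewhere. We set

$$\mathcal Q:=\Big\{t\tilde Q+\tfrac{1-t}2\big(Q_0+R^\theta\big):0\le t\le1,\ \theta\in\bar\Gamma\Big\}.$$

This set is convex, and its members are equivalent to $Q_0$.

*Second step: proof of (i).* Enumerate the cells, and choose distinct $r_s\in(0,1/2)$ with $r_s\to1/2$. Let $D_s\subset\{0,1\}^{\mathbb N}$ be the set of sequences with limiting frequency $r_s$, and let $D_\infty$ be the complement of their union.

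Any two standard Borel spaces with atomless probability measures are Borel isomorphic by a measure preserving map ([10], Theorem 17.41). So we can map $(A_s,R_s)$ onto $D_s$ with the Bernoulli$(r_s)$ product measure, and $(\{\kappa=0\},R_\infty)$ onto $D_\infty$ with the Bernoulli$(1/2)$ product measure. Together these maps form a Borel isomorphism from $\Omega$ onto $\{0,1\}^{\mathbb N}$. In the topology it induces on $\Omega$, we have $R_s\to R_\infty$ weakly.

For bounded continuous $f$,

$$E_{R^\theta}f=E_{R_\infty}f+\sum_s\theta_s\,(E_{R_s}f-E_{R_\infty}f).$$

The differences tend to $0$ and $\sum_s\theta_s\le1$, so this expression is continuous in $\theta$. Thus $\mathcal Q$ is a continuous image of $[0,1]\times\bar\Gamma$.

*Third step: every $R^\theta$ offers infinite utility.* Let $\mathcal Y$ be the set of bounded $Y\ge0$ with $E_{W_k}Y\le1$ for all $k$. For $Y\in\mathcal Y$, the claim $x-\delta+\delta Y$ costs at most $x$ under every $P\in\mathcal P$. We show that

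$$\sup_{Y\in\mathcal Y}E_{R^\theta}g(Y)=\infty\quad\text{for all }\theta\in\bar\Gamma. \tag{13}$$

If $\sum_s\theta_s<1$, this follows from $E_{R_\infty}g(m_j1_{C_j})\ge j$. Otherwise every $\theta_j$ is a probability, and (12) holds by Scheffé's lemma.

Let $Y_n$ equal $m_j$ on $A_s$ for every cell $s=(j,F,a,b)$ with $a\le n<b$, and $0$ elsewhere. Each label has at most one such cell, and only levels $j\le n$ occur. So $Y_n\in\mathcal Y$. By (12),

$$\theta_j(a\le n<b)=\theta_j(a\le n)-\theta_{j+1}(a\le n),$$

and $\theta_j(a\le n)=0$ for $j>n$. For every $l$ we obtain, by telescoping,

$$E_{R^\theta}g(Y_n)\ge\sum_{j\ge l}j\,\theta_j(a\le n<b)\ge l\,\theta_l(a\le n).$$

The right side tends to $l$ as $n\to\infty$, which proves (13).

By (3) and (13), every $Q\in\mathcal Q\setminus\{\tilde Q\}$ has infinite maximal expected utility, and $v_\lambda(P|Q)=\infty$ for all $P$ and $\lambda$. The pair $(Q_0,\tilde Q)$ is regular. Hence $\sup_{\mathcal Y}E_{\tilde Q}g(Y)<\infty$, so no other member of $\mathcal Q$ is bounded by a multiple of $\tilde Q$. Thus $\mathcal Q_v=\{\tilde Q\}$.

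Every $P\in\mathcal P$ has $P(S_T>0)=1/2$. Jensen's inequality, conditionally on the sign of $S_T$, gives $v_\lambda(P|\tilde Q)\ge v_\lambda(Q_0|\tilde Q)$. This proves (ii).

The last equality in (iii) now follows from Theorem 1. The claim that equals $x+\epsilon$ on $\{S_T>0\}$ and $x-\epsilon$ elsewhere shows that, for small $\epsilon$,

$$U(x)\ge\tfrac34u(x+\epsilon)+\tfrac14u(x-\epsilon)>u(x).$$

*Fourth step: no claim beats cash.* Let $X\in\mathcal X(x)$. Call a pair $a<b$ *$j$-cheap* if $E_{R_s}X\le x$ for some cell $s=(j,F,a,b)$. The expectation $E_{W_{(j,F)}}X$ is the average of $E_{R_s}X$ over the cells of this label. By (11), every set $F\subset\{j,j+1,\dots\}$ of size $m_j+1$ therefore contains a $j$-cheap pair.

Ramsey's theorem states that every colouring of the pairs of an infinite set with two colours admits an infinite monochromatic subset. So every infinite set of positive integers has an infinite subset all of whose pairs are $j$-cheap. Choose such sets $N_1\supset N_2\supset\dots$ for $j=1,2,\dots$, and integers $n_1<n_2<\dots$ with $n_j\in N_j$.

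The pair $n_j<n_{j+1}$ is $j$-cheap; let $s_j$ be a corresponding cell. The point masses $\theta_j:=\delta_{s_j}$ satisfy (12), so

$$Q:=\tfrac12Q_0+\tfrac12\sum_j2^{-j}R_{s_j}\in\mathcal Q.$$

Under each component of this mixture, $X$ has mean at most $x$. Jensen's inequality gives $E_Qu(X)\le u(x)$. The constant claim $x$ attains this bound. $\square$

Next we show that the class $\Theta$ matters even for the value. This does not happen when the densities of $\mathcal Q$ are weakly compact in $L^1$, in the setting of [13]; see (2.10) there.

**Proposition 2** *Let $\bar x=-\infty$ and $x\in\mathbb R$. In the above market there is a convex set $\mathcal Q$ satisfying (R) such that $U(x)\ge u(x+\frac12)$, whereas every strategy whose wealth is bounded below has robust utility at most $u(x)$.*

*Proof* Let $L=\{2,3,\dots\}$, and choose $C_k\subset\{\kappa=k\}$ with $W_k(C_k)=1/k$. For $0<r_k<1/k$ put

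$$R_k:=r_kW_k(\cdot|C_k)+(1-r_k)W_k(\cdot|C_k^c).$$

Let $\mathcal Q$ consist of all countable mixtures of the $R_k$. The pair $(\sum\pi_kW_k,\sum\pi_kR_k)$ is regular if the weights $\pi_k>0$ decrease so fast that

$$\sum_k\pi_k\max_{1/k\le\lambda\le k}|v_\lambda(W_k|R_k)|<\infty.$$

So (R) holds, and every $R_k$ lies in $\mathcal Q_v$.

The claim $X:=x+1-\sum_kk1_{C_k}$ belongs to $\mathcal X(x)$. We choose $r_k$ so small that

$$E_{R_k}u(X)=(1-r_k)u(x+1)+r_ku(x+1-k)\ge u(x+\tfrac12).$$

Then $U(x)\ge u(x+\frac12)$.

Now let $X'$ be the terminal value of a wealth process that starts at $x$ and is bounded below by $-c$. This process is a supermartingale under every $P\in\mathcal P$, by Theorem 4(ii). Since $dR_k/dW_k\le k/(k-1)$, inequality (11) and Jensen's inequality give

$$E_{R_k}u(X')\le u\Big(\frac k{k-1}(x+c)-c\Big)\longrightarrow u(x).\qquad\square$$

**Example 1** In the same construction let $u(x)=-e^{-x}$, and choose $r_k$ instead so that $E_{W_k}\log(dW_k/dR_k)=1+1/k$. For $P=\sum\pi_kW_k$ and $Q=\sum\pi_k'R_k$,

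$$E_P\log\frac{dP}{dQ}=\sum\pi_k\log\frac{\pi_k}{\pi_k'}+\sum\pi_k\Big(1+\frac1k\Big)>1.$$

The infimum is $1$, so $U(x)=-e^{-x-1}$. It is not attained, even among absolutely continuous measures.

Along a minimizing sequence the weights $\pi_2$ and $\pi_2'$ may tend to $0$ with an oscillating ratio. So the claims $I(\lambda_n\,dP_n/dQ_n)$ need not converge. Theorem 2(i) nevertheless produces

$$X^\circ=x+1+\frac1k-\log\frac{dW_k}{dR_k}\quad\text{on }\{\kappa=k\}.$$

Indeed, by (11) this claim is optimal under each $R_k$ separately.

## 7 Expenditure Minimization and Related Problems

The numbers $x_i$ and $w_i$ in Proposition 1 are arbitrary, so related problems need no new argument. Part (i) below treats the expenditure minimization problem of [8], Section 8, without assuming that projections exist. Part (ii) allows a random endowment, as in [13], and a penalty, as in [16].

**Proposition 3** *Assume (R), and let $\mathcal L:=\bigcap_{P\in\mathcal P_v}L^1(P)$.*

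*(i) For $u(\bar x+)<w<u(\infty)$,*

$$\min\Big\{\sup_{P\in\mathcal P_v}E_PX:X\in\mathcal L,\ \inf_{Q\in\mathcal Q_v}E_Qu(X)\ge w\Big\}=\sup_{\lambda>0}\frac{w-H(\lambda)}\lambda.$$

*(ii) Let $Z\in\mathcal L$, let $\gamma:\mathcal Q\to\mathbb R$ be convex, and assume that*

$$c:=\inf_{\lambda>0}\inf_{(P,Q)\in\mathcal R}\big\{v_\lambda(P|Q)+\lambda(x+E_PZ)+\gamma(Q)\big\}>-\infty.$$

*Then*

$$\max_{\vartheta\in\Theta}\inf_{Q\in\mathcal Q_v}\big\{E_Qu\big(x+(\vartheta\cdot S)_T+Z\big)+\gamma(Q)\big\}=c.$$

*Proof* (i) By (3), Lemma 1(i), and Proposition 1, the level $w$ can be reached at a cost of at most $y$ if and only if $w\le H(\lambda)+\lambda y$ for all $\lambda>0$. The smallest such $y$ is the stated supremum. It is finite because $y=u^{-1}(w)$ is possible.

(ii) By (3), no strategy yields more than $c$. Apply Proposition 1 to all regular pairs, with $x_i=x+E_{P_i}Z$ and $w_i=c-\gamma(Q_i)$. Alternative (b) fails, since $\sum\beta_iw_i\le c-\gamma(\sum\beta_iQ_i)$. We obtain $X\in\mathcal L$ with

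$$E_P(X-Z)\le x\quad\text{and}\quad E_Qu(X)+\gamma(Q)\ge c\qquad\text{for all }(P,Q)\in\mathcal R.$$

By Lemma 1(ii) and the convexity of $\gamma$, these inequalities extend to $\mathcal P_v$ and $\mathcal Q_v$. Lemma 4, applied to $X-Z$, gives an optimal strategy. $\square$
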